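# The Cost of Timing Constants in TPTL, TPTL$_b$+Past and TPTL+Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tableau methods for discrete-time TPTL and for its bounded variant with past, TPTL$_b$+P, work on a closure whose size grows with the product of the constants in the formula. We determine how much of this product is needed. Let $n$ be the number of symbols of a formula, $C$ its largest constant, and $M$ the product of the moduli of its congruence constraints. We decide satisfiability in nondeterministic space $2^{O(n)}(C+M)$ for TPTL and $2^{O(n)}C$ for TPTL$_b$+P. For the non-elementary logic TPTL+P, space $O(C)$ suffices if there are no congruences and everything except the constants is fixed.

The dependence on the constants is optimal in each case. Define the *spectrum* of a formula with a parameter $c$ as the set of values of $c$ that make it satisfiable. The spectra of TPTL$_b$+P, and those of TPTL and TPTL+P without congruences, are exactly the sets in $\mathrm{NSPACE}(c)$. The spectra of TPTL with at most $r\ge1$ congruences are exactly the sets in $\mathrm{NSPACE}(c^r)$. The spectra of full TPTL+P are exactly the elementary sets.

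## 1 Introduction

Timed Propositional Temporal Logic (TPTL) adds to LTL a quantifier that stores the current timestamp in a variable, and constraints that compare stored timestamps by difference or by congruence. Over discrete time its satisfiability problem is EXPSPACE-complete [3]. With past operators (TPTL+P) the problem is non-elementary [2]. Della Monica et al. [5] regained EXPSPACE with the logic TPTL$_b$+P, in which every operator applied to an open formula carries a time bound. Geatti, Gigante, Montanari and Reynolds [9] then gave one-pass, tree-shaped tableaux for TPTL and TPTL$_b$+P.

These tableaux record the passing of time by *shifting* the constants of pending formulae. The technique is due to Alur and Henzinger [3], who bound the resulting closure by the number of operators times, roughly, the product of all the constants. The systems of [9] inherit this product. A formula with $k$ constraints of the form $y=x+c$ can have $\Omega(c^k)$ inequivalent formulae in its closure (Example 2). Specifications are often short and their constants large, so it matters whether the product belongs to the logics or only to the method.

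In this paper we answer this question for all three logics. We show that (i) in TPTL, only the moduli of the congruences need to be multiplied; (ii) in TPTL$_b$+P, only the largest constant matters; (iii) the same holds with unrestricted past, for congruence-free formulae of a fixed shape; and (iv) none of these dependences on the constants can be reduced, by a tableau or by any other algorithm. The bounds in (i) and (ii) carry a factor exponential in the number of symbols, so they improve on [3] when the constants are large compared with the formula.

Claim (iv) follows from an exact characterisation. Fix a formula in which a parameter $c$ stands for some of the constants, and consider the set of values of $c$ for which it is satisfiable. The sets that arise are exactly the following, where space is measured in the *value* of $c$ (Theorem 20).

| Logic | Without congruences | With congruences |
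|---|---|---|
| TPTL$_b$+P | $\mathrm{NSPACE}(c)$ | $\mathrm{NSPACE}(c)$ |
| TPTL | $\mathrm{NSPACE}(c)$ | $\mathrm{NSPACE}(c^r)$, for at most $r\ge1$ of them |
| TPTL+P | $\mathrm{NSPACE}(c)$ | ELEMENTARY |

Several ingredients come from earlier work. A bound linear in the largest constant is known for MTL [2], whose operators relate only two timestamps at a time. Hunter, Ouaknine and Worrell [12], Hunter [11], and Ho, Ouaknine and Worrell [10] separate metric formulae into bounded and distant parts, for the purposes of expressiveness and monitoring. Claim (iii) rests on a similar decomposition, but needs an untimed part that is the same for all values of the constants. We obtain it by a locality argument in the manner of Gaifman [8]. Our block summaries resemble Shepherdson's tables [15]. The lower bounds use corridor tilings [6], Stockmeyer's nested counters [16], and the encoding of configurations as stretches of fixed duration [3], which was used with a parametric duration in [1]. Describing a logic through its spectra follows Jones and Selman [14].

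Section 2 recalls the logics and defines spectra. Section 3 gives the decision procedures for TPTL and TPTL$_b$+P, as two instances of one construction. Section 4 treats unrestricted past, and Section 5 proves the lower bounds and the characterisation. Section 6 lists what remains open.

## 2 The logics and their constants

Formulae of TPTL+P are given by
$$\phi := \top\mid p\mid\neg\phi\mid\phi\lor\phi\mid x.\phi\mid x\le y+a\mid x\le a\mid x\equiv_m y+a\mid \mathsf X\phi\mid\phi\,\mathsf U\,\phi\mid\mathsf Y\phi\mid\phi\,\mathsf S\,\phi ,$$
where $p$ is a proposition letter, $x,y$ are variables, $a\in\mathbb Z$ and $m\ge1$. The atoms containing variables are *constraints*, and those with $\equiv_m$ are *congruences*. The other connectives and comparisons, the operators $\mathsf F,\mathsf G,\mathsf P$, and the dual operators of [9] are abbreviations. We assume, by renaming, that no variable is quantified twice.

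A *timed state sequence* $\rho=(\sigma,\tau)$ consists of sets of letters $\sigma_0,\sigma_1,\dots$ and an unbounded sequence $\tau_0\le\tau_1\le\cdots$ of natural numbers. Formulae are evaluated at a position $i$ under an environment $\xi$, which maps variables to natural numbers. Constraints are evaluated on $\xi$. The formula $x.\phi$ holds if $\phi$ holds under $\xi[x\leftarrow\tau_i]$. The temporal operators are those of LTL with past: $\mathsf U$ and $\mathsf S$ are non-strict, and $\mathsf Y\phi$ fails at position $0$.

A *model* of a closed formula satisfies it at position $0$. It is a *lasso of length* $\ell$ if the sequence of pairs $(\sigma_i,\tau_{i+1}-\tau_i)$ has the form $uv^\omega$ with $|uv|=\ell$.

TPTL is the fragment without $\mathsf Y$ and $\mathsf S$. In TPTL$_b$+P every temporal operator has a bound $w\in\mathbb N\cup\{\infty\}$, and the position that witnesses it must be at most $w$ time units from the current one. The bound $\infty$, which we omit, is allowed only when the arguments are closed.

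We measure a formula by three numbers:

- $n$ is the number of nodes of its syntax tree, a constraint being one node;
- $C\ge1$ is the largest absolute value of its constants, including moduli and finite bounds ($C=1$ if there is no nonzero constant);
- $M$ is the product of the moduli of all occurrences of congruences ($M=1$ if there are none).

Two formulae have the same *shape* if they differ only in their constants.

**Definition 1 (Schema and spectrum).** A *schema* $\Phi$ is a closed formula in which a symbol $c$ may occur as a modulus or a bound, and $c$ or $-c$ may occur as the constant $a$ of a constraint. Its *spectrum* is the set of integers $c\ge1$ for which the instance $\Phi(c)$ is satisfiable.

A set of positive integers is in $\mathrm{NSPACE}(s(c))$ if a nondeterministic machine accepts it using space $O(s(c))$ on input $c$. It is *elementary* if it is decidable in space bounded by a tower of exponentials of fixed height.

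**Example 2.** Consider the TPTL formula
$$\mathsf G\,x_1.\mathsf G\,x_2.\cdots\mathsf G\,x_k.\mathsf G\,y.\Big(\big(\textstyle\bigvee_i y=x_i+c\big)\to p\Big).$$
The closure of [9] allows an arbitrary shift after each quantifier. For all $1\le c_1<\dots<c_k\le c$, it therefore contains a formula equivalent to $x.\mathsf G\,y.((\bigvee_i y=x+c_i)\to p)$. These $\binom ck$ formulae are pairwise inequivalent. Here $C=c$ and $M=1$, so for fixed $k$ the procedure of the next section uses only $O(c)$ bits.

## 3 The decision procedures for TPTL and TPTL$_b$+P

The formulae of Example 2 are many, but their truth values are all determined by the next $c$ time units of the model. We therefore store a window of the model and recompute such values when they are needed. Truth values are stored only for the formulae that carry information out of the window.

### 3.1 The common construction

Let $\phi$ be a closed TPTL+P formula. After replacing it by $\bot\,\mathsf U\,\phi$, we may assume that its main operator is $\mathsf U$. A formula is *future* if its main operator is $\mathsf X$ or $\mathsf U$, *past* if it is $\mathsf Y$ or $\mathsf S$, and *temporal* in either case. Put $\theta^\circ=\psi$ if $\theta$ is $\mathsf X\psi$ or $\mathsf Y\psi$, and $\theta^\circ=\theta$ for the other temporal formulae.

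A *variant* of a subformula of $\phi$ is obtained by replacing zero or more of its constraints. A constraint may be replaced by $\top$ or $\bot$. A congruence modulo $m$ that mentions $y$ may also be replaced by an absolute congruence $y\equiv_m e$, with $0\le e<m$. We identify the nodes of a variant with the corresponding nodes of $\phi$, and still call the replaced nodes constraints.

For $t\in\mathbb N$, *block* $t$ of $\rho$ is the finite word $w_t$ formed by the states with timestamp $t$. A timed state sequence is thus a sequence of blocks, infinitely many of which are nonempty. *Cut* $t$ lies immediately before block $t$.

**Definition 3 (Value at a cut).** For future $\theta$, let $v(\theta,\xi,t)\in\{0,1\}$ be the truth value of $\theta^\circ$ under $\xi$ at the first position after cut $t$. For past $\theta$, use the last position before cut $t$, and let the value be $0$ if there is none. We omit $\xi$ when $\theta$ is closed.

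Hence $\rho$ is a model of $\phi$ if and only if $v(\phi,0)=1$. Blocks can be arbitrarily long, so we store only their effect on these values.

**Definition 4 (Summary).** Let $\alpha$ assign truth values to the constraint nodes of $\phi$, and $\beta$ to its temporal nodes. Given a nonempty block $w$, evaluate all nodes at all positions of $w$, bottom-up, as follows.

- Letters are read from $w$, constraints from $\alpha$, and quantifiers are ignored.
- For future $\theta$, let $\nu$ be the value of $\theta^\circ$ at the next position, or $\beta(\theta)$ at the last position. If $\theta=\mathsf X\psi$, its value is $\nu$. If $\theta=\psi_1\mathsf U\psi_2$, its value is that of $\psi_2\lor(\psi_1\land\nu)$.
- Past nodes are symmetric, with $\beta(\theta)$ used at the first position.

The *summary* of $w$ is the function $\mathrm{sum}_w$ such that $\mathrm{sum}_w(\alpha,\beta)(\theta)$ is the value of $\theta^\circ$ at the first position of $w$ if $\theta$ is future, and at the last position if $\theta$ is past. For the empty block, $\mathrm{sum}_\varepsilon(\alpha,\beta)=\beta$.

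The output at $\theta$ depends only on the entries of $\alpha$ and $\beta$ at nodes of $\theta$.

**Lemma 5.** *A summary takes $2^{O(n)}$ bits. The summaries of nonempty blocks can be generated nondeterministically in space $2^{O(n)}$, and each of them is the summary of a nonempty block of length $2^{2^{O(n)}}$.*

*Proof.* The table of a summary has at most $n4^n$ bits. We show that $\mathrm{sum}_{ww'}$ can be computed from $\mathrm{sum}_w$ and $\mathrm{sum}_{w'}$.

Given $\alpha$ and $\beta$, compute the values $\gamma$ at the boundary between $w$ and $w'$ by induction on subformulae. For future $\theta$, apply $\mathrm{sum}_{w'}$ to $\beta$ on the future nodes and $\gamma$ on the past nodes. For past $\theta$, apply $\mathrm{sum}_w$ to $\gamma$ on the future nodes and $\beta$ on the past nodes. In both cases $\gamma$ is needed only at proper subformulae of $\theta$. On the same arguments, $\mathrm{sum}_w$ then gives the future outputs and $\mathrm{sum}_{w'}$ the past outputs.

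A block can therefore be guessed letter by letter, keeping only its summary. In a shortest nonempty block with a given summary, the nonempty prefixes have distinct summaries, which bounds its length. ∎

Future values travel backwards across a block and past values travel forwards. Accordingly, put $\mathrm{in}_\theta(b)=b+1$ and $\mathrm{out}_\theta(b)=b$ for future $\theta$, and exchange the two for past $\theta$.

**Lemma 6 (Unfolding).** *Let $\theta$ be a temporal variant, and let $\xi'$ be $\xi$ with every variable quantified in $\theta$ set to $b$. Then*
$$v(\theta,\xi,\mathrm{out}_\theta(b))=\mathrm{sum}_{w_b}(\alpha,\beta)(\theta),\tag{1}$$
*where $\alpha$ evaluates the constraints of $\theta$ under $\xi'$, and $\beta(\eta)=v(\eta,\xi',\mathrm{in}_\eta(b))$ for every temporal subformula $\eta$ of $\theta$, including $\theta$ itself.*

*As a function of $\beta(\theta)$ alone, the right-hand side of (1) is constant or the identity. If it is the identity, $w_b$ is nonempty and $\theta$ is future, then $\theta=\psi_1\mathsf U\psi_2$ and $\psi_2$ fails throughout $w_b$.*

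*Proof.* The environments $\xi$ and $\xi'$ agree on the free variables of $\theta$. If $w_b$ is empty, cuts $b$ and $b+1$ separate the same positions, and the claims are immediate.

Otherwise, at the positions of $w_b$, the quantifiers of $\theta$ leave $\xi'$ unchanged. By induction on subformulae, Definition 4 then computes the true values under $\xi'$, which gives (1). The output at $\theta$ is monotone in $\beta(\theta)$, so it is constant or the identity. For $\mathsf X\psi$ it does not use $\beta(\theta)$. For $\psi_1\mathsf U\psi_2$ it does not depend on $\beta(\theta)$ if $\psi_2$ holds somewhere in $w_b$. ∎

Equation (1) is a recursion, and we must say where it stops. Let $\mathcal R$ be a set of closed temporal variants with $\phi\in\mathcal R$. Suppose that some queries $(\theta,\xi,t)$ are declared *settled*, and that each of these has a *residual* $\theta[\xi]\in\mathcal R\cup\{0\}$. Both notions may depend on $\xi$ only through the free variables of $\theta$.

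Given the summaries of the blocks and a *table* $T_t:\mathcal R\to\{0,1\}$ for every multiple $t$ of $C$, extended by $T_t(0)=0$, we define two procedures.

- **Val**$(\theta,\xi,t)$ returns $T_t(\theta[\xi])$ if $C$ divides $t$ and the query is settled. Otherwise it returns Unfold$(\theta,\xi,t)$.
- **Unfold**$(\theta,\xi,t)$ returns $0$ if $\theta$ is past and $t=0$. Otherwise it takes the block $b$ with $\mathrm{out}_\theta(b)=t$ and returns the right-hand side of (1), computed with $\beta(\eta)=\mathrm{Val}(\eta,\xi',\mathrm{in}_\eta(b))$.

We consider only the queries that arise from a call Unfold$(\theta,t)$ with $\theta\in\mathcal R$ and $t$ a multiple of $C$.

**Definition 7 (Cut-off scheme).** These data form a *cut-off scheme* if the following hold.

1. The residual of a settled query is $0$ or a variant of the same subformula as $\theta$. In every timed state sequence, $v(\theta,\xi,t)=v(\theta[\xi],t)$, where $v(0,t)=0$.
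2. Every query with $\theta\in\mathcal R$ is settled, with residual $\theta$.
3. Suppose that an unfolding over block $b$ calls a proper subformula $\eta$ with environment $\xi'$. Then $(\eta,\xi',t)$ is settled for all $t>b+C$ if $\eta$ is future, and for all $t\le b-C$ if $\eta$ is past.
4. Space $2^{O(n)}C$ suffices to enumerate $\mathcal R$, to decide whether a query is settled, and to compute its residual. The last two tasks use only $\theta$ and the numbers $t-\xi(x)$, $\xi(x)\bmod M$ and $\min(\xi(x),C+1)$ for its free variables $x$.

By items 2 and 3, a chain of recursive calls unfolds the same formula at most $2C$ times before it reaches a table or cut $0$. The chain passes through at most $n$ formulae, and successive unfoldings use adjacent blocks. Hence the recursion has depth at most $D=2nC$, and Unfold$(\theta,t)$ reads only summaries and tables within distance $D$ of $t$.

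**Lemma 8 (Correctness of the tables).** *Fix a cut-off scheme and a timed state sequence. The tables satisfy $T_t(\theta)=v(\theta,t)$, for all $\theta\in\mathcal R$ and all multiples $t$ of $C$, if and only if the following two conditions hold.*

*(a) $T_t(\theta)=\mathrm{Unfold}(\theta,t)$ for all such $\theta$ and $t$.*

*(b) For each future $\theta\in\mathcal R$, there are infinitely many $t$ for which this equation also holds when the entry $T_{t+C}(\theta)$ is replaced by $0$.*

*Proof.* Call the tables *correct at* $\theta$ if $T_t(\theta)=v(\theta,t)$ for all $t$. Assume that they are correct at all members of $\mathcal R$ with fewer nodes than $\theta$. We show that they are correct at $\theta$ if and only if (a) and (b) hold for $\theta$. The lemma then follows by induction.

Every call on a proper subformula of $\theta$ returns the true value, by Lemma 6, item 1 of Definition 7, and induction on the recursion.

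Let $\theta$ be future. The calls on $\theta$ itself run through blocks $t,\dots,t+C-1$ and end at $T_{t+C}(\theta)$. Hence
$$\mathrm{Unfold}(\theta,t)=g_t(T_{t+C}(\theta)),\qquad v(\theta,t)=g_t(v(\theta,t+C)),$$
where $g_t$ is a composition of $C$ maps, each constant or the identity. There are two cases.

- Infinitely many $g_t$ are constant. Then $v$ is the only solution of (a), and it satisfies (b).
- For all large $t$, the map $g_t$ is the identity. Infinitely many blocks are nonempty, so by Lemma 6 we have $\theta=\psi_1\mathsf U\psi_2$ with $\psi_2$ eventually always false. Thus $v(\theta,t)=0$ for all large $t$. A solution of (a) is eventually constant and is determined by that constant. Condition (b) says exactly that the constant is $0$.

If $\theta$ is past, then (a) reads $T_0(\theta)=0$ and $T_t(\theta)=g_t(T_{t-C}(\theta))$ for analogous maps $g_t$. Its only solution is $v$. ∎

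**Lemma 9.** *Given a cut-off scheme, satisfiability of $\phi$ is decidable in nondeterministic space $K=2^{O(n)}C+O(n|\mathcal R|)$. If $\phi$ is satisfiable, it has a lasso model of length $2^{O(K)}$.*

*Proof.* By Lemma 8, $\phi$ is satisfiable if and only if there are blocks, infinitely many of them nonempty, and tables that satisfy (a), (b) and $T_0(\phi)=1$. A Büchi automaton guesses these data, advancing $t$ by $C$ at each transition. Its state holds:

- the summaries of the blocks within distance $D$ of $t$, each with an emptiness bit;
- the $O(n)$ tables within that distance;
- $t\bmod M$ and $\min(t,D+C+1)$;
- a counter that cycles through the at most $|\mathcal R|+1$ requirements to be met infinitely often.

This takes $O(K)$ bits. Every variable value used at time $t$ lies within $D$ of $t$. Its offset from $t$ and the two stored numbers therefore suffice to evaluate all constraints and to apply item 4 of Definition 7.

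To check a transition, generate the new summaries by Lemma 5 and run Unfold for each $\theta\in\mathcal R$. One level of the recursion stack holds a node and a partly computed $\beta$, that is, $O(n)$ bits. The formula $\theta$, the current block and the variable offsets are stored only once, in global registers. This is possible because a call changes only the variables quantified in its own formula, and the caller resets them to its own block on return. The stack thus takes $O(nD)$ bits.

An accepting lasso of the automaton can therefore be guessed in space $O(K)$. If one exists, there is one with $2^{O(K)}$ transitions. Replacing each summary by a short block from Lemma 5 gives the required model. ∎

### 3.2 The procedure for TPTL

We use an observation of Alur and Henzinger [3]. In a formula without past operators, a difference constraint between a sufficiently old variable and a variable still to be bound has a known truth value.

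**Theorem 10.** *Satisfiability of TPTL is decidable in nondeterministic space $K=2^{O(n)}(C+M)$. Every satisfiable TPTL formula has a lasso model of length $2^{O(K)}$.*

*Proof.* Let $\mathcal R$ consist of all formulae obtained from a temporal subformula $\theta$ of $\phi$ as follows. Each congruence modulo $m$ between a free variable of $\theta$ and a variable $y$ quantified in $\theta$ becomes some $y\equiv_m e$. Each other constraint with a free variable becomes $\top$ or $\bot$. Then $|\mathcal R|\le n2^nM$.

Declare $(\theta,\xi,t)$ settled if $\xi(x)<t-C$ for every free variable $x$ of $\theta$. To form $\theta[\xi]$, first evaluate the constraints all of whose variables are free. Then, for $x$ free and $y$ quantified, replace

- $x\le y+a$ by $\top$,
- $y\le x+a$ by $\bot$, and
- a congruence between $x$ and $y$ by the absolute congruence on $y$ that it expresses under $\xi$.

In the evaluation of $v(\theta,\xi,t)$, every quantified variable receives a value at least $t>\xi(x)+C$. Hence these replacements preserve the value.

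The result belongs to $\mathcal R$ even when $\theta$ is a subformula of an earlier residual. Indeed, a constraint $y\equiv_m e$ introduced earlier is kept if $y$ is quantified in $\theta$, and is evaluated otherwise. This proves item 1 of Definition 7.

Items 2 and 4 are immediate. For item 3, the recursion only moves forwards, so during an unfolding over block $b$ all relevant variables have values at most $b$. Now apply Lemma 9. ∎

### 3.3 The procedure for TPTL$_b$+P

As in [9], we express the bounds by guards.

**Theorem 11.** *Satisfiability of TPTL$_b$+P, with congruences allowed, is decidable in nondeterministic space $K=2^{O(n)}C$. Every satisfiable TPTL$_b$+P formula has a lasso model of length $2^{O(K)}$.*

*Proof.* Translate each operator with a finite bound $w$, using fresh variables $x$ and $y$:
$$\begin{aligned}
\mathsf X_w\psi&\mapsto x.\mathsf X\,y.(y\le x+w\land\psi), &\quad \psi_1\mathsf U_w\psi_2&\mapsto x.\big(\psi_1\,\mathsf U\,y.(y\le x+w\land\psi_2)\big),\\
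\mathsf Y_w\psi&\mapsto x.\mathsf Y\,y.(x\le y+w\land\psi), & \psi_1\mathsf S_w\psi_2&\mapsto x.\big(\psi_1\,\mathsf S\,y.(x\le y+w\land\psi_2)\big).
\end{aligned}$$
The result is an equivalent TPTL+P formula with $O(n)$ nodes and the same $C$. Each of its temporal subformulae is either closed or *guarded*, that is, placed directly below the quantifier of its guard variable $x$.

Let $\mathcal R$ be the set of closed temporal subformulae. Queries on these are settled, with $\theta[\xi]=\theta$. A guarded future query is settled if $t>\xi(x)+C$, and a guarded past query if $t\le\xi(x)-C$. In both cases the guard fails at every position on the relevant side of the cut, so we take the residual $0$.

Items 1, 2 and 4 of Definition 7 hold by construction. For item 3, the guard variable of a proper subformula $\eta$ of $\theta$ is quantified in $\theta$, so $\xi'(x)=b$. Lemma 9 applies with $|\mathcal R|=O(n)$. ∎

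## 4 Unrestricted past without congruences

With unrestricted past, a formula can return to an old variable from any distance, and neither scheme of Section 3 applies. We use first-order locality instead. Write $\mathfrak A\approx_q\mathfrak B$ if two structures satisfy the same first-order sentences of quantifier rank at most $q$. Equivalently, Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on them. Over a finite relational signature, $\approx_q$ has finitely many classes, each definable by a sentence.

**Definition 12 (Banded structure).** Fix a finite signature of unary and binary relations, an integer $q\ge1$, and $R=2^q$. A structure $\mathfrak A$, with a *frame* $f(a)\in\mathbb N$ assigned to each element $a$, is *banded* if, whenever $f(b)\ge f(a)+2$, every binary relation contains $(a,b)$ and does not contain $(b,a)$.

*Window* $j$ is the substructure on frames $j-R,\dots,j+R$, with unary predicates for the offsets $f(a)-j$. The *colour* of $j$ is the $\approx_q$-class of this window, the empty window forming a class of its own. The word $\mathrm{col}(\mathfrak A)$ lists the colours of $0,1,2,\dots$

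**Lemma 13.** *For every sentence $\chi$ of quantifier rank at most $q$, there is a Büchi automaton that, for every banded $\mathfrak A$, accepts $\mathrm{col}(\mathfrak A)$ if and only if $\mathfrak A\models\chi$.*

*Proof.* Regard colour words as structures with the order, the colours, and the relations $j'=j+d$ for $1\le d\le R$. Each of their finitely many $\approx_q$-classes is first-order definable, hence $\omega$-regular [4]. It therefore suffices to show that $\mathrm{col}(\mathfrak A)\approx_q\mathrm{col}(\mathfrak B)$ implies $\mathfrak A\approx_q\mathfrak B$.

Duplicator follows a winning strategy in a *global* game on the colour words, whose moves are the frames of the chosen elements. This game preserves the order of frames, their colours, and their differences up to $R$.

She also divides the chosen pairs into *clusters*. The *anchor* $(j,j')$ of a cluster consists of the frames of its first pair. Since $j$ and $j'$ have the same colour, she has a winning strategy in a *local* game on window $j$ of $\mathfrak A$ and window $j'$ of $\mathfrak B$. The pairs of the cluster form a play of that game. With $i$ rounds left, she maintains the following in both structures:

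1. elements of different clusters are more than $2^i$ frames apart;
2. every element is within $2^q-2^i$ frames of its anchor.

Suppose that $i\ge1$ and Spoiler picks $a\in\mathfrak A$; the other case is symmetric. Let $j^*$ be the answer to $f(a)$ in the global game. If $a$ is within $2^{i-1}$ frames of an earlier element, it joins the cluster of that element. Otherwise it starts a cluster with anchor $(f(a),j^*)$.

In both cases $a$ is more than $2^{i-1}$ frames from the other clusters. It is also within $2^q-2^{i-1}$ frames of $j$, where $(j,j')$ is its anchor. So $a$ lies in window $j$, and the local strategy gives an answer $b$. The local game yields $f(b)-j'=f(a)-j$, and the global game yields $j^*-j'=f(a)-j$. Hence $f(b)=j^*$, and the global game transfers both invariants to $\mathfrak B$.

After the last round, each cluster is a partial isomorphism by its local game. Elements of different clusters are at least two frames apart, in the same order in both structures. By bandedness, all relations between them agree. ∎

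**Theorem 14.** *Fix the shape of a closed TPTL+P formula without congruences. Satisfiability of the formulae of that shape is decidable in nondeterministic space $O(C)$, and the satisfiable ones have lasso models of length $2^{O(C)}$. The machine and the hidden constants depend on the shape.*

*Proof.* View a timed state sequence as a structure on its positions. The signature has the order, the letters, and one relation for each constraint node, which holds of the positions whose timestamps satisfy that constraint. Writing out the semantics gives a first-order sentence $\chi$ that defines the models of the formula. The constants affect only the interpretation of the relations. Thus $\chi$, its rank $q$, and the automaton of Lemma 13 depend only on the shape.

Give position $i$ the frame $\lfloor\tau_i/(C+1)\rfloor$. Positions two or more frames apart have timestamps that differ by more than $C$. There are no congruences, so the structure is banded.

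We may assume that all blocks have length at most some $\kappa$ depending only on the shape. Indeed, replace each block by a shortest $\approx_q$-equivalent word. Duplicator wins on the old and new sequences by playing separately in each block, because the constraint relations depend only on timestamps.

A window is now described by $O(C)$ bits. Its colour is found by evaluating finitely many fixed sentences on it, in additional space $O(\log 2C)$. Consider the Büchi automaton that guesses the frames in order and stores the current window $j$, the number $\min(j,R+1)$, and a state of the automaton of Lemma 13. The stored number suffices for the constraints $x\le a$, which can hold only in frame $0$. Acceptance also requires infinitely many nonempty frames.

This automaton has states of $O(C)$ bits, and it has an accepting run exactly when the formula is satisfiable. Both claims follow as in Lemma 9. ∎

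## 5 Lower bounds and spectra

### 5.1 Encoding tilings

**Definition 15 (Tiling system).** A *tiling system* consists of a finite set $\Theta$ of tiles, subsets $I,B,A\subseteq\Theta$, and relations $H,V\subseteq\Theta^2$. A *tiling of width* $N$ is a word $u\in\Theta^\omega$ such that:

- (T1) $u_i\in I$ for all $i<N$;
- (T2) $u_i\in B$ if and only if $N$ divides $i$;
- (T3) $(u_i,u_{i+1})\in H$ for all $i$;
- (T4) $(u_i,u_{i+N})\in V$ for all $i$;
- (T5) $u_i\in A$ for some $i$.

We use the standard simulation of machines by tilings. Successive rows of $N$ tiles describe successive configurations, and an accepting configuration is repeated forever.

**Proposition 16 (Corridor tilings, see [6]).** *For every nondeterministic one-tape machine there is a tiling system such that, for all large $N$, a tiling of width $N$ exists if and only if the machine accepts when confined to $N$ initially blank cells with marked ends. If every accepting computation takes at least $s$ steps, then no tiling has a tile from $A$ at an index below $s$.*

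By tape compression, every set in $\mathrm{NSPACE}(N)$ therefore agrees, for large $N$, with the set of widths of some tiling system.

All our schemata have the conjunct
$$\mathrm{Unit}:=x.(x\le0)\land\mathsf G\,x.\mathsf X_1\,y.(y=x+1),$$
which forces $\tau_i=i$. For closed $\theta$, put
$$\begin{aligned}
\mathsf J\theta&:=x.\mathsf F_c\,y.(y=x+c\land\theta),\\
\mathrm{Per}(\theta)&:=\theta\land\mathsf G\Big(\theta\to x.\mathsf G_c\,y.\big(x<y\le x+c\to(\theta\leftrightarrow y=x+c)\big)\Big).
\end{aligned}$$
Under Unit, $\mathsf J\theta$ says that $\theta$ holds $c$ positions later, and $\mathrm{Per}(\theta)$ says that $\theta$ holds exactly at the multiples of $c$. The bounds in these formulae are redundant, and we erase them when working in TPTL or TPTL+P.

A schema *encodes* a tiling system *at width* $N(c)$ if, for all large $c$, its instance is satisfiable exactly when a tiling of width $N(c)$ exists. In formulae, a set of tiles stands for the disjunction of its members.

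**Lemma 17.** *Every tiling system is encoded at width $c$ by a TPTL$_b$+P schema without past operators or congruences. Erasing its bounds gives an equivalent TPTL schema.*

*Proof.* Use one letter per tile. Take the conjunction of Unit, the requirement that exactly one tile holds at each position, and the following formulae for (T1)–(T5):
$$x.\mathsf G_c\,y.(y<x+c\to I),\quad \mathrm{Per}(B),\quad \mathsf G\!\!\bigvee_{(a,b)\in H}\!\!(a\land\mathsf Xb),\quad \mathsf G\!\!\bigvee_{(a,b)\in V}\!\!(a\land\mathsf Jb),\quad \mathsf FA .\qquad∎$$

**Lemma 18.** *For every $r\ge1$, every tiling system is encoded at width $c^r$ by a TPTL schema with exactly $r$ occurrences of congruences, all modulo $c$.*

*Proof.* Identify $\Theta$ with $\{0,\dots,|\Theta|-1\}$, and let $c\ge\max(2,|\Theta|)$. Divide the positions into *segments* of length $c$. Group the segments into *cells* of $r+1$ segments, numbered $0,\dots,r$. Each segment will contain one marker $d$, whose offset is a number below $c$. In cell $i$, segment $0$ holds the tile $u_i$. Segments $1,\dots,r$ hold the *address* $i\bmod c^r$ in base $c$, least significant digit first.

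*Layout.* We require Unit and $\mathrm{Per}(s)$, so that the letter $s$ marks the starts of segments. We add the following conditions on letters $g,h,d,k$.

- The letter $g$ holds at position $0$, and only where $s$ holds. After each $g$-position, the next $r$ positions with $s$ do not carry $g$, and the following one does. Thus $g$ marks the starts of cells.
- The letter $h$ holds exactly on segment $0$ of each cell.
- Each segment contains exactly one $d$. In segment $0$ of a cell, its offset is below $|\Theta|$. In segments $1,\dots,r$ of the first cell, its offset is $0$.
- The carry $k$ is constant on each segment and holds on segment $1$ of each cell. For $1\le j<r$, it holds on segment $j+1$ if and only if $k\land d$ holds at the last position of segment $j$.

These are first-order conditions on the letters and the order, and they do not mention $c$. Every such condition on $\omega$-words is expressible in future LTL [7].

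*Addresses.* The following formulae respectively copy a digit, increment it, and wrap it from $c-1$ to $0$:
$$\begin{gathered}
\mathsf G(d\land\neg h\land\neg k\to\mathsf J^{r+1}d),\qquad
\mathsf G(d\land\neg h\land k\land\neg\mathsf Xs\to\mathsf J^{r+1}\mathsf Xd),\\
\mathsf G(d\land\neg h\land k\land\mathsf Xs\to\mathsf X\mathsf J^{r}d).
\end{gathered}$$
By induction, cell $i$ has address $i\bmod c^r$. Hence $z:=g\land\bigwedge_{j=1}^r\mathsf J^jd$ holds exactly at the starts of the rows, a row being $c^r$ cells.

*Conditions other than (T4).* At the start of a cell, its tile is $a$ if and only if $\mathsf X^ad$ holds. Writing $a$ for this formula, conditions (T1), (T2), (T3) and (T5) become
$$I\land\mathsf X((g\to I)\,\mathsf U\,z),\quad \mathsf G(g\to(B\leftrightarrow z)),\quad \mathsf G\Big(g\to\!\!\bigvee_{(a,b)\in H}\!\!(a\land\mathsf J^{r+1}b)\Big),\quad \mathsf F(g\land A).$$
No congruence has been used so far.

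*Condition (T4).* Put $\mathsf D\psi:=\neg d\,\mathsf U\,(d\land\psi)$ and
$$\mathrm{Read}(\bar x;\psi):=x_*.\,\mathsf D\,x_0.\,\mathsf X\mathsf D\,x_1.\cdots\mathsf X\mathsf D\,x_r.\,\psi .$$
At the start of a cell, this binds $x_*$ to that position and $x_j$ to the marker of segment $j$. It then evaluates $\psi$ at the last marker. Let
$$\mu:=\bigwedge_{j=1}^r x_j\equiv_c y_j\ \land\bigvee_{(a,b)\in V}(x_0=x_*+a\ \land\ y_0=y_*+b).$$
Segments start at multiples of $c$. So $\mu$ says that the cells read into $\bar x$ and $\bar y$ have the same address and that their tiles are related by $V$. The last conjunct of the schema is
$$\mathsf G\Big(g\to\mathrm{Read}\Big(\bar x;\ \mathsf X\big(\neg z\ \mathsf U\ \big(z\land\big((\neg\mathsf Xz)\ \mathsf U\ (g\land\mathrm{Read}(\bar y;\mu))\big)\big)\big)\Big)\Big).$$
After cell $i$ has been read, the outer *until* moves to the start of the next row. The inner one asks for a cell of that row that satisfies $\mu$. The only cell of that row with the right address is $i+c^r$, so the conjunct expresses (T4).

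Thus every model spells a tiling of width $c^r$. Conversely, every tiling, laid out as described, gives a model. The formula $\mu$ occurs once, so there are exactly $r$ congruences. ∎

Put $N_0(c)=c$ and $N_{j+1}(c)=N_j(c)\cdot2^{N_j(c)}$.

**Lemma 19.** *For every $j\ge0$, every tiling system is encoded at width $N_j(c)$ by a TPTL+P schema.*

*Proof.* Under Unit, every first-order sentence over the letters, $<$ and $\equiv_c$ can be written in TPTL+P, as in [2]. Replace $\exists x\,\psi$ by $\mathsf P\mathsf F\,x.\psi$, and $p(x)$ by $\mathsf P\mathsf F\,y.(y=x\land p)$. We may therefore work in first-order logic.

We construct a sentence $\mathrm{Ax}_j$ and a formula $E_j(x,y)$, in which $c$ occurs only in $\equiv_c$. The sentence will determine letters $p_1,\dots,p_j$ uniquely, and in its model $E_j$ will define congruence modulo $N_j(c)$. Take $\mathrm{Ax}_0:=\top$ and $E_0:=(x\equiv_cy)$.

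Given $E_j$, let $N=N_j(c)$. The multiples of $N$ are the positions congruent to $0$, and $x+N$ is the least position above $x$ congruent to $x$. Both notions are thus definable. So is the relation $x\sim y$ of lying in the same interval $[iN,(i+1)N)$.

The sentence $\mathrm{Ax}_{j+1}$ adds two conditions to $\mathrm{Ax}_j$. First, $p_{j+1}$ is false on the first interval. Second, $p_{j+1}(x+N)$ differs from $p_{j+1}(x)$ exactly when $p_{j+1}(x')$ holds for all $x'<x$ with $x'\sim x$. Interval $i$ then spells $i\bmod2^N$ in binary. Hence
$$E_{j+1}(x,y):=E_j(x,y)\land\forall x'\!\sim\! x\ \forall y'\!\sim\! y\ \big(E_j(x',y')\to(p_{j+1}(x')\leftrightarrow p_{j+1}(y'))\big)$$
defines congruence modulo $N2^N$.

With one letter per tile, conditions (T1)–(T5) at width $N_j(c)$ are first-order definable from $E_j$. ∎

### 5.2 The characterisation

**Theorem 20 (Spectra).** *Let $Z$ be a set of positive integers, and let $r\ge1$.*

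1. *The following are equivalent: $Z\in\mathrm{NSPACE}(c)$; $Z$ is the spectrum of a TPTL$_b$+P schema; $Z$ is the spectrum of a congruence-free schema of any one of TPTL$_b$+P, TPTL and TPTL+P.*
2. *$Z\in\mathrm{NSPACE}(c^r)$ if and only if $Z$ is the spectrum of a TPTL schema with at most $r$ occurrences of congruences.*
3. *$Z$ is elementary if and only if $Z$ is the spectrum of a TPTL+P schema.*

*Proof.* We first bound the complexity of spectra. The instances of a schema have a fixed shape and $C=O(c)$. With at most $r$ congruences, they have $M=O(c^r)$. Theorems 10, 11 and 14 give the upper bounds in items 1 and 2.

For item 3, write a timed state sequence as the $\omega$-word that lists its blocks, each followed by a separator. Each constraint relation is recognised by an automaton with $O(C)$ states on words with marked positions. The sentence $\chi$ that expresses the semantics is fixed. Büchi's translation [4] therefore builds an automaton for the models by a fixed number of Boolean operations and projections, each of at most exponential cost. So the spectrum is elementary.

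For the converse, put $N(c)=c$ in item 1 and $N(c)=c^r$ in item 2. In item 3, put $N(c)=N_j(c)$, with $j$ large enough that $Z$ is decidable in space $O(N_j(c))$. In each case $\{N(c):c\in Z\}$ belongs to $\mathrm{NSPACE}(N)$, since a machine can recover $c$ from $N$ and test whether $c\in Z$. Proposition 16 and Lemmas 17–19 give a schema $\Phi$ of the required kind whose spectrum agrees with $Z$ above some $c_0$.

It remains to correct the small values. Under Unit, the formula $\epsilon_e:=x.(\mathsf X_1)^e\,y.(y=x+c)$ holds if and only if $c=e$. The schema
$$\Big(\Phi\land\bigwedge_{1\le e\le c_0}\neg\epsilon_e\Big)\lor\Big(\mathrm{Unit}\land\bigvee_{e\le c_0,\ e\in Z}\epsilon_e\Big)$$
has spectrum $Z$ and no additional congruences. ∎

**Corollary 21 (Optimality).** *Let $r\ge1$.*

1. *There is a TPTL schema with $M=c^r$ whose instances cannot be decided in nondeterministic space $o(M)$. There is another, also with $M=c^r$, whose instances for large $c$ are satisfiable but have no lasso model shorter than $2^M$.*
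2. *The same holds, with $C$ in place of $M$, for congruence-free schemata of TPTL and of TPTL$_b$+P.*
3. *Some TPTL schema with two congruences has a spectrum that no TPTL$_b$+P schema and no congruence-free TPTL+P schema has.*

*Proof.* The nondeterministic space hierarchy theorem [13] says that, for every space-constructible $s(\ell)\ge\log\ell$, some language is accepted in nondeterministic space $O(s(\ell))$ but not $o(s(\ell))$, where $\ell$ is the input length. Take $s(\ell)=2^{r\ell}$, and identify a binary word $w$ with the integer written $1w$. This gives a set in $\mathrm{NSPACE}(c^r)$ that is not accepted in nondeterministic space $o(c^r)$. The schemata built for Theorem 20 then yield the space bounds in items 1 and 2, and, with $r=2$, item 3.

For the lengths of lassos, apply Proposition 16 to a machine that accepts on every width $N$, but only after counting to $2^N$. Encode its tiling system by Lemma 18 or Lemma 17. In every model, the occurrence of a tile from $A$ is detected by a future LTL formula that first holds at a position at least $2^N$. In a lasso of length $\ell$, a future LTL formula that holds somewhere holds at a position below $\ell$. ∎

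An accepted branch of the tableaux of [9] describes a lasso with one state per step. Items 1 and 2 thus also bound from below the length of accepted branches, in those systems and in any sound refinement that extracts models in the same way.

## 6 Conclusions

Over discrete time, the product of the constants that appears in shift-based tableaux can be replaced by $C+M$ for TPTL and by $C$ for TPTL$_b$+P, at the price of a factor $2^{O(n)}$. The dependence on the constants cannot be lowered further. For formulae of a fixed shape, unrestricted past does not increase this dependence unless congruences are present. When both are present, every elementary set arises as a spectrum.

Our procedures are automata that store a window of the model. We have not given a rule-based tableau, in the style of [9], whose labels meet the same bounds. We also leave open how the hidden constant of Theorem 14 grows with the shape, which our proof does not estimate.
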